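# Constant-Step Federated Learning on Scale-Invariant Networks: A Sharp Amendment Threshold and the Loss of Linear Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated optimizers are analyzed on globally smooth losses but are usually run on networks whose normalized weights are scale invariant. We show that this difference changes the convergence rate. We consider networks in which every trained block is scale invariant and the loss is smooth in the normalized weights. With the best constant learning rate in the usual step-size range, and a large enough cohort, the worst-case averaged squared gradient of FedAvg is $\Theta(\sigma_g/\sqrt T)$ as $T\to\infty$, where $\sigma_g$ bounds the heterogeneity. Adding clients or local steps does not help. Amending local steps with the previous global offset, as in FedCM, restores linear speedup if and only if the amended weight satisfies $\alpha=O(\alpha^*)$, for an explicit $\alpha^*$. For full-batch local gradients, and clients that never share a stationary block, $\alpha^*$ is also an exact threshold for FedCM and for the adaptive method FedLADA. Below it, a small constant learning rate anneals itself with high probability. Above it, almost surely no constant learning rate does.

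## 1 Introduction

In federated learning, a server trains one model with the help of $m$ clients that keep their data private. In each of $T$ rounds, FedAvg [1] lets $S$ clients take $K$ local steps and then averages their models. Its central guarantee is *linear speedup*: the leading error term is that of minibatch SGD with the same samples [4], [5]. Client drift enters only at higher order, because a small learning rate suppresses it.

Sun et al. [2] proposed FedLADA to control the drift of local adaptive optimizers. As in FedCM [3], each local direction receives a weight $\alpha$, and the previous global offset receives the weight $1-\alpha$. In their experiments, lowering $\alpha$ from $1$ to $0.05$ raises TinyImageNet accuracy from $34.1\%$ to $41.9\%$. In their rate, however, $\alpha$ affects only lower-order terms. This leaves open whether the amendment achieves anything that a smaller local learning rate cannot, and what sets the right size of $\alpha$.

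Their networks use group normalization [11], which makes the loss invariant to the scale of each normalized layer. The step size that matters is then the learning rate divided by the squared norm of the layer, and the algorithm itself moves this norm. Sampling noise increases it, while averaging models that disagree decreases it. Both effects are quadratic in the learning rate, so shrinking the learning rate cannot change which one wins. Changing $\alpha$ can.

For smooth, fully scale-invariant networks, our contributions are as follows.

- **A sharp threshold.** Suppose that no block is ever stationary for all clients, and that local gradients are full-batch. Below an explicit $\alpha^*$, FedLADA and FedCM with a small constant learning rate attain an $O(1/\sqrt T)$ averaged squared gradient and vanishing drift, on an event of high probability. Above $\alpha^*$, the effective step fails to vanish for every constant learning rate. With minibatch noise we bracket the threshold (Theorem 3.4).
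- **FedAvg loses linear speedup.** For large enough cohorts, its worst-case rate under the best constant step in the usual range is $\Theta(\sigma_g/\sqrt T)$, with absolute constants (Theorem 3.6).
- **A small amended weight restores it.** In the same sense, FedCM has linear speedup if and only if $\alpha=O(\alpha^*)$ (Corollary 3.7). When client sampling is the main noise, $S\le m/2$ and the server averages, $\alpha^*$ is of order $1/S$.

## 2 Related Work

**Federated Learning.** Linear speedup of FedAvg on globally smooth losses is established in [4], [5], and under weaker variance conditions in [6]. SCAFFOLD [7] corrects drift with control variates. Cheng et al. [8] show that client momentum removes the bounded-heterogeneity assumption under full participation, and Zaccone et al. [9] show that it does not under cyclic participation. Sun and Tao [10] interpret FedLADA through the consistency of local updates. The rates in these works, and the rate in [2], require global smoothness. No nonconstant scale-invariant loss has that property, so our lower bound does not contradict them.

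**Normalized Networks.** Group normalization was recommended for federated training in [12]. Salimans and Kingma [13] observed that gradient steps increase the norm of a scale-invariant weight. The closest theory to ours is that of Arora, Li and Lyu [14], who proved that this growth tunes the step of centralized SGD automatically. Momentum accelerates the growth [16], and weight decay acts as an increasing learning rate [15]. Theorem 3.4(a) extends the mechanism of [14] to amended local training. Theorem 3.4(b) shows that averaging can reverse it.

**Second-Order Effects of Local Steps.** Kunin et al. [17] study how finite steps break the conservation laws that come from symmetries. Our one-round calculation combines that viewpoint with the expansion of local steps used in [18], [19]. Gu et al. [20] derive the long-run effect of local steps on sharpness for identically distributed clients, and Yan et al. [21] show that averaging weakens a noise-induced regularizer. To our knowledge, neither the amendment threshold nor the loss of linear speedup appears in this literature.

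## 3 Methodology

### 3.1 Preliminary and Notations

**Problem setup.** We minimize
$$F(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad F_i(x)=\mathbb E_\xi f_i(x;\xi),\qquad m\ge2 .$$
The coordinates of $x\in\mathbb R^d$ are divided into $B$ blocks $x_{(b)}$, for example the layers of a network. The vector $\bar x$ is obtained by scaling each block to unit norm. We measure stationarity by $\|\nabla F(\bar x)\|$, which cannot be reduced by rescaling the weights.

**Notations.** We write $\nabla_b$ for the gradient in block $b$. The local and global learning rates are $\eta_l$ and $\eta_g$. Throughout, $K\ge2$, $1\le S\le m$, $\alpha\in(0,1]$, and
$$\gamma=\eta_gK\eta_l,\qquad \rho=\frac{m-S}{S(m-1)}\le\frac1S .$$
The heterogeneity and the minibatch noise in coordinate $j$ are
$$\sigma_{g,j}^2(x)=\frac1m\sum_i\big(\partial_jF_i(\bar x)-\partial_jF(\bar x)\big)^2,\qquad \sigma_{l,j}^2(x)=\frac1m\sum_i\operatorname{Var}_\xi\,\partial_jf_i(\bar x;\xi).$$

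### 3.2 Locally Amended Optimizers

**Algorithm 1 (FedLADA [2]).** Start from $x^0$ with unit blocks, $g_a^0=0$ and $v^0=\epsilon_v^2\mathbf 1$, where $\epsilon_v>0$. Fix $\beta_1,\beta_2\in[0,1)$. In round $t$:

1. Sample a set $\mathcal S^t$ of $S$ clients uniformly without replacement.
2. Each sampled client sets $x_{i,0}=x^t$, $m_{i,0}=0$ and $v_{i,0}=\hat v_{i,0}=v^t$. For $k=1,\dots,K$ it draws an independent sample and computes
$$\begin{aligned}
g_{i,k}&=\nabla f_i(x_{i,k-1};\xi_{i,k}),\qquad m_{i,k}=\beta_1m_{i,k-1}+(1-\beta_1)g_{i,k},\\
v_{i,k}&=\beta_2v_{i,k-1}+(1-\beta_2)g_{i,k}^2,\qquad \hat v_{i,k}=\max(\hat v_{i,k-1},v_{i,k}),\\
x_{i,k}&=x_{i,k-1}-\eta_l\big(\alpha P_{i,k}m_{i,k}+(1-\alpha)g_a^t\big),\qquad P_{i,k}=\operatorname{diag}(\hat v_{i,k})^{-1/2}.
\end{aligned}$$
3. The server sets
$$v^{t+1}=\frac1S\sum_i\hat v_{i,K},\qquad x^{t+1}=x^t+\frac{\eta_g}S\sum_i(x_{i,K}-x^t),\qquad g_a^{t+1}=\frac{x^t-x^{t+1}}\gamma .$$

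*FedCM* is the same method with $\beta_1=0$ and $P_{i,k}\equiv I$. *FedAvg* is FedCM with $\alpha=\eta_g=1$.

The *effective step* and the *relative client drift* of round $t$ are
$$e_t=\max_{i,\;k<K,\;b}\frac{\gamma}{\|(x_{i,k})_{(b)}\|^2},\qquad D_t=\max_{i,k,b}\frac{\|(x_{i,k}-x^t)_{(b)}\|}{\|x^t_{(b)}\|}.$$
If a gradient is requested at a point with a zero block, the run stops. From then on we set $e_t=D_t=\infty$ and $\|\nabla F(\bar x^t)\|=1$.

### 3.3 Convergence Analysis

**Assumption 3.1 (Scale Invariance and Smoothness).** Every sample loss $f$ is $C^2$ and satisfies $f(x)=f(\bar x)$ on the set where all blocks are nonzero. At points with unit blocks, $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|$ are at most $1$.

The value $1$ only fixes the unit of the loss. Networks can be made fully scale invariant by freezing the parameters that are not followed by a normalization [15]. The assumption implies
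$$\langle x_{(b)},\nabla_bf(x)\rangle=0,\qquad \nabla_bf(x)=\nabla_bf(\bar x)/\|x_{(b)}\|. \tag{1}$$

**Assumption 3.2 (Persistent Heterogeneity).** For every $x$ and $b$, some client has $\nabla_bF_i(\bar x)\ne0$.

For one block, this says that the clients have no common stationary point.

**Assumption 3.3 (Noise Ratio).** Whenever $\nabla_bF(\bar x)=0$, every coordinate $j$ of block $b$ satisfies $\kappa_-\sigma_{g,j}^2(x)\le\sigma_{l,j}^2(x)\le\kappa_+\sigma_{g,j}^2(x)$.

One may always take $\kappa_-=0$, and part (a) below does not use $\kappa_+$. Full-batch local gradients have $\kappa_-=\kappa_+=0$.

With $w_k=1-\beta_1^k$, define
$$A_1=\Big(\frac1K\sum_{k=1}^Kw_k\Big)^2,\qquad A_2=\frac1K\sum_{k=1}^Kw_k^2,\qquad A_3=\frac2{K^2}\sum_{1\le k<l\le K}w_{K-l+1}w_{l-k},$$
$$\alpha^*(\kappa)=\frac{\eta_g}{A_3}\Big(\rho A_1+\frac{\kappa A_2}{SK}\Big). \tag{2}$$
For FedCM this is $\alpha^*(\kappa)=\frac{\eta_gK}{K-1}\big(\rho+\frac{\kappa}{SK}\big)$.

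**Theorem 3.4 (Amendment threshold).** *Run FedLADA or FedCM under Assumptions 3.1–3.3. There are $c,C,\gamma_0>0$, independent of $\eta_l$, with the following properties.*

*(a) Let $\alpha<\alpha^*(\kappa_-)$ and $\gamma\le\gamma_0$. On an event $\mathcal E$ of probability at least $1-Ce^{-c/\gamma^2}$, for all $t$ and $b$,*
$$c(1+\gamma^2t)\le\|x^t_{(b)}\|^4\le C(1+\gamma^2t),\qquad e_t+D_t\le\frac{C}{\sqrt{\gamma^{-2}+t}} .$$
*Moreover, for every $T$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1T\sum_{t<T}\|\nabla F(\bar x^t)\|^2\Big]\le C\Big(\frac1{\sqrt T}+\frac1{\gamma T}\Big).$$

*(b) Let $\alpha>\alpha^*(\kappa_+)$. For every $\gamma>0$ we have $\mathbb P(e_t\to0)=0$. For every $r\in(0,1)$ and all sufficiently small $\gamma$, some block norm falls below $r$ within $C_r\gamma^{-2}$ rounds in expectation. For FedCM and every $\gamma>0$, almost surely*
$$\limsup_{t\to\infty}e_t\ge c,\qquad \limsup_{t\to\infty}\big(\|\nabla F(\bar x^t)\|+D_t\big)\ge c. \tag{3}$$

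When $\kappa_-=\kappa_+$, the theorem covers every $\alpha\ne\alpha^*$. The floor in (3) does not decrease with the learning rate. For FedAvg it survives learning-rate decay as well.

**Corollary 3.5.** *Under Assumptions 3.1 and 3.2, run FedAvg with $S\ge2$, full-batch local gradients, and any deterministic schedule with $\sum_t\gamma_t^2=\infty$, such as $\gamma_t\propto1/\sqrt{t+1}$. Then (3) holds almost surely, with $c$ independent of the schedule.*

We next let the learning rate depend on the horizon. Fix $B$ and $\sigma_g,\sigma_l\in(0,1/4]$. Let $\mathcal F$ contain all problems and initial points, in any dimension, that satisfy Assumption 3.1 together with $\sum_j\sigma_{g,j}^2\le\sigma_g^2$ and $\sum_j\sigma_{l,j}^2\le\sigma_l^2$. Assumptions 3.2 and 3.3 are not imposed. For FedCM define
$$R_T(\gamma)=\sup_{\mathcal F}\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar x^t)\|^2,\qquad R_T=\inf_{0<\gamma\le1}R_T(\gamma).$$
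The condition $\gamma\le1$ says that the initial step is at most the inverse smoothness constant. Put
$$V=\rho\sigma_g^2+\frac{\sigma_l^2}{SK},\qquad U=\frac{\alpha(K-1)}{\eta_gK}\,\sigma_g^2 .$$
Here $V$ is the variance bound of minibatch SGD with the same clients and samples. Note that $U/V=\alpha/\alpha^*$ for $\alpha^*=\alpha^*(\sigma_l^2/\sigma_g^2)$.

**Theorem 3.6 (Tuned rate).** *For FedCM with fixed $\alpha,\eta_g,K,S,m$,*
$$\frac{\sqrt{(U-V)_+}}{300}\le\liminf_{T\to\infty}\sqrt T\,R_T\le\limsup_{T\to\infty}\sqrt T\,R_T\le84\sqrt{U+V}.$$
*If $U>V$, there is also $c_0>0$, independent of $\gamma$ and $T$, such that $R_T(\gamma)\ge c_0$ whenever $\gamma\le1$ and $T\ge4/((U-V)\gamma^2)$.*

**Corollary 3.7.** *FedCM has linear speedup, meaning $\limsup_T\sqrt T\,R_T=O(\sqrt V)$, if and only if $\alpha=O(\alpha^*)$. For FedAvg with $S\ge4\big(1+\sigma_l^2/(K\sigma_g^2)\big)$, we have $R_T=\Theta(\sigma_g/\sqrt T)$ as $T\to\infty$, with absolute constants.*

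The first claim follows from $U/V=\alpha/\alpha^*$. In the second, $\sigma_g^2/2\le U\le\sigma_g^2$ and $V\le\sigma_g^2/4$.

**Remark 3.8.** The hard instance is a single weight-normalized linear unit, in a dimension that grows with $T$. The lower bound concerns constant learning rates and the averaged criterion used in [2]. It makes no claim about the best iterate.

## 4 Discussion: Averaging vs. Sampling

For FedAvg with one block, (1) gives the exact identity
$$\|x^{t+1}\|^2=\|x^t\|^2+\frac{\eta_l^2}S\sum_{i,k}\|g_{i,k}\|^2-\frac1S\sum_i\|x_{i,K}-x^{t+1}\|^2 .$$
The last term is the inconsistency measured experimentally in [2]. It reduces the norm, which raises the effective step and produces more inconsistency. Lemma A.2 shows that the amendment multiplies the negative part of this balance by $\alpha$ and leaves the sampling part unchanged.

| Method and loss | Leading error with a tuned constant step |
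|---|---|
| FedAvg, globally smooth [4], [5] | $O(\sqrt{V/T})$ |
| FedAvg, scale invariant, $V\le\sigma_g^2/4$ | $\Theta(\sigma_g/\sqrt T)$ |
| FedCM, scale invariant, $\alpha\ge2\alpha^*$ | $\Theta\big(\sigma_g\sqrt{\alpha/(\eta_gT)}\big)$ |
| FedCM, scale invariant, $\alpha\le2\alpha^*$ | $O(\sqrt{V/T})$ |

The analysis identifies two other remedies. Only $\alpha/\eta_g$ enters the threshold, so a large global learning rate can replace a small amended weight. Alternatively, a FedAvg server can rescale each block to unit norm after every round. Summing (7) below then gives $O(\sqrt{V/T})$, so the lost speedup is due entirely to the motion of the norms.

The TinyImageNet configuration of [2] corresponds to $m=100$, $S=10$, $K=40$, $\beta_1=0.9$ and $\eta_g=1$. Formula (2) gives $\alpha^*(0)\approx0.14$, and the two best weights reported there are $0.05$ and $0.1$. This agreement is only suggestive. Those experiments use minibatches, weight decay, a decaying learning rate and some unnormalized parameters. Our theorems also do not address test accuracy or the poor result reported at $\alpha=0.01$.

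## 5 Conclusions

On smooth scale-invariant networks, client drift changes the effective step and thereby enters the leading term of the error. Constant-step FedAvg loses linear speedup, and FedCM recovers it exactly when $\alpha=O(\alpha^*)$. Under persistent heterogeneity and full-batch local gradients, the same formula for $\alpha^*$ decides whether FedCM and FedLADA anneal a small constant step. The critical case $\alpha=\alpha^*$ and partly normalized networks remain open.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] Y. Sun, L. Shen, H. Sun, L. Ding, and D. Tao, "Efficient federated learning via local adaptive amended optimizer with linear speedup," arXiv:2308.00522, 2023.

[3] J. Xu, S. Wang, L. Wang, and A. C. Yao, "FedCM: Federated learning with client-level momentum," arXiv:2106.10874, 2021.

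[4] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," ICML, 2020.

[5] D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi, "FedVARP: Tackling the variance due to partial client participation in federated learning," UAI, 2022.

[6] Z. Wang, K. Huang, K. H. Johansson, and S. Pu, "On federated averaging with partial participation under the ABC variance condition," arXiv:2611.14239, 2026.

[7] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[8] Z. Cheng, X. Huang, P. Wu, and K. Yuan, "Momentum benefits non-IID federated learning simply and provably," ICLR, 2024.

[9] R. Zaccone, S. P. Karimireddy, and C. Masone, "On the limits of momentum in decentralized and federated optimization," arXiv:2511.20168, 2025.

[10] Y. Sun and D. Tao, "A consistency principle for federated learning," arXiv:2611.39510, 2026.

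[11] Y. Wu and K. He, "Group normalization," ECCV, 2018.

[12] K. Hsieh, A. Phanishayee, O. Mutlu, and P. B. Gibbons, "The non-IID data quagmire of decentralized machine learning," ICML, 2020.

[13] T. Salimans and D. P. Kingma, "Weight normalization: A simple reparameterization to accelerate training of deep neural networks," NeurIPS, 2016.

[14] S. Arora, Z. Li, and K. Lyu, "Theoretical analysis of auto rate-tuning by batch normalization," ICLR, 2019.

[15] Z. Li and S. Arora, "An exponential learning rate schedule for deep learning," ICLR, 2020.

[16] B. Heo et al., "AdamP: Slowing down the slowdown for momentum optimizers on scale-invariant weights," ICLR, 2021.

[17] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, and H. Tanaka, "Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics," ICLR, 2021.

[18] A. Nichol, J. Achiam, and J. Schulman, "On first-order meta-learning algorithms," arXiv:1803.02999, 2018.

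[19] Y. Dandi, L. Barba, and M. Jaggi, "Implicit gradient alignment in distributed and federated learning," AAAI, 2022.

[20] X. Gu, K. Lyu, L. Huang, and S. Arora, "Why (and when) does Local SGD generalize better than SGD?" ICLR, 2023.

[21] W. Yan, F. Kuroda, Y. Jin, and Z. Chen, "How much regularization survives averaging? Update masking in federated learning," arXiv:2608.23286, 2026.

## Appendix A: Proofs

### A.1 Preliminary lemmas

Let $\mathbb E_t$ denote expectation given the history before round $t$. Within that round, $\nabla F$ and $\nabla_bF$ without an argument are evaluated at $\bar x^t$, and
$$r_b=\|x^t_{(b)}\|,\qquad h_b=\gamma/r_b^2,\qquad h=\max_bh_b .$$

Put $P^t=\operatorname{diag}(v^t)^{-1/2}$ and $\delta_t=\operatorname{tr}(P^t-P^{t+1})$. We have $v^t\le\hat v_{i,k}\le v^t+S(v^{t+1}-v^t)$, and $v\mapsto v^{-1/2}$ is convex and decreasing. Therefore
$$0\preceq P^t-P_{i,k}\preceq S\delta_tI,\qquad \sum_t\delta_t\le\operatorname{tr}P^0 . \tag{4}$$
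Each entry of $v^t$ is at most the maximum of $\epsilon_v^2$ and the squared gradient entries seen so far. For FedCM we set $P^t=I$ and $\delta_t=0$.

We use the auxiliary sequence of [2]. With $G^t=\frac1{SK}\sum_{i,k}P_{i,k}m_{i,k}$ and $z^t=x^t-\gamma\frac{1-\alpha}\alpha g_a^t$,
$$g_a^{t+1}=\alpha G^t+(1-\alpha)g_a^t,\qquad z^{t+1}=z^t-\gamma G^t .$$
Define the weighted squared norms
$$Q_b^t=\langle z^t_{(b)},(P^t)^{-1}z^t_{(b)}\rangle,\qquad Q_b'=\langle z^{t+1}_{(b)},(P^t)^{-1}z^{t+1}_{(b)}\rangle .$$
Since $P^t$ is diagonal and nonincreasing,
$$Q_b'\le Q_b^{t+1}\le Q_b'\,\det P^t/\det P^{t+1}. \tag{5}$$

Fix $N\ge1$ with $P^0\preceq NI$, taking $N=1$ for FedCM. Call round $t$ **calm** if
$$P^t\succeq I/N,\qquad h\le h_0,\qquad r_b\|(g_a^t)_{(b)}\|\le4N\ \text{ for all }b,$$
where $h_0$ is a sufficiently small constant. Constants may depend on $N$, the problem and the hyperparameters, but never on $\eta_l$, $t$ or $T$. For FedCM, the constants in Lemmas A.1 and A.2 depend only on $\alpha,\eta_g,K,S,B$.

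**Lemma A.1.** *In a calm round, all local iterates and the points $x^{t+1},z^t,z^{t+1}$ lie within $O(h_br_b)\le r_b/4$ of $x^t$ in block $b$. The third calmness condition holds again in round $t+1$.*

*Proof.* While the local block norms are at least $r_b/2$, the gradient blocks have norm at most $2/r_b$ by (1). Each local step then moves block $b$ by at most $4N\eta_l/r_b$, and $K$ steps move it by at most $4Nh_br_b/\eta_g$. For small $h_0$ this closes the induction over local steps.

It follows that $\|(g_a^{t+1})_{(b)}\|\le(4-2\alpha)N/r_b$, which gives the remaining displacement bounds. The new block norm is at most $(1+4Nh_0)r_b$, and $(1+4Nh_0)(4-2\alpha)\le4$ for small $h_0$. ∎

The sign of the following quantity determines whether a block grows or shrinks:
$$\mu_b(x,P)=\sum_{j\in b}P_{jj}\Big[\Big(\rho A_1-\frac{\alpha A_3}{\eta_g}\Big)\sigma_{g,j}^2(x)+\frac{A_2}{SK}\sigma_{l,j}^2(x)\Big].$$

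**Lemma A.2.** *In a calm round there are random variables $X_b=O(1)$ and $Z=O(h)$ such that*
$$Q_b'-Q_b^t=r_b^2\big(h_b^2X_b+O(h_b\delta_t)\big),\qquad \mathbb E_tX_b=\mu_b(x^t,P^t)+O(\|\nabla_bF\|+h), \tag{6}$$
$$F(z^{t+1})-F(z^t)=Z+O(h\delta_t),\qquad \mathbb E_tZ\le-\frac{\sqrt{A_1}}N\sum_bh_b\|\nabla_bF\|^2+O(h^2).$$
*For FedCM on the class $\mathcal F$,*
$$\mathbb E_tF(z^{t+1})-F(z^t)\le-\sum_bh_b\|\nabla_bF\|^2+h^2V+O(h^2\|\nabla F\|+h^3). \tag{7}$$

*Proof.* Write $P=P^t$ and
$$\hat g_{i,k}=\nabla f_i(x^t;\xi_{i,k}),\qquad \hat G=\frac1{SK}\sum_{i,k}w_{K-k+1}\hat g_{i,k}.$$
After each block $b$ is divided by $r_b$, the Hessians have norm at most $2$ in the region given by Lemma A.1. Hence $\|(g_{i,k}-\hat g_{i,k})_{(b)}\|=O(h/r_b)$.

*The norm.* Restrict all vectors to block $b$. Summing the first-moment recursion and using (4) gives
$$G^t=\frac P{SK}\sum_{i,l}w_{K-l+1}g_{i,l}+O(\delta_t/r_b),$$
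$$z^t-x_{i,l-1}=\alpha\eta_lP\sum_{k<l}w_{l-k}g_{i,k}+\theta_l\gamma g_a^t+O(\gamma\delta_t/r_b),$$
where the $\theta_l$ are bounded deterministic numbers. Now
$$Q_b'-Q_b^t=-2\gamma\langle P^{-1}z^t,G^t\rangle+\gamma^2\langle G^t,P^{-1}G^t\rangle .$$
By (1), $\langle z^t,g_{i,l}\rangle=\langle z^t-x_{i,l-1},g_{i,l}\rangle$. Substitute the two expansions and then replace $g$ by $\hat g$. This gives the first part of (6), with
$$X_b=r_b^2\Big[\langle\hat G,P\hat G\rangle-\frac{2\alpha}{\eta_gSK^2}\sum_i\sum_{k<l}w_{K-l+1}w_{l-k}\langle P\hat g_{i,k},\hat g_{i,l}\rangle-\frac2{SK}\sum_{i,l}\theta_lw_{K-l+1}\langle g_a^t,\hat g_{i,l}\rangle\Big]+O(h).$$
Sampling without replacement and independence of the local samples give, for $j\in b$ and $k\ne l$,
$$r_b^2\,\mathbb E_t\hat G_j^2=A_1\big((\partial_jF)^2+\rho\sigma_{g,j}^2\big)+\frac{A_2\sigma_{l,j}^2}{SK},\qquad r_b^2\,\mathbb E_t\frac1S\sum_i(\hat g_{i,k})_j(\hat g_{i,l})_j=(\partial_jF)^2+\sigma_{g,j}^2 .$$
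The term containing $g_a^t$ has expectation $O(\|\nabla_bF\|)$. This proves (6).

*The loss.* Work in the rescaled coordinates, which leave $F$ unchanged. The gradient at the image of $z^t$ is $\nabla F+O(h)$ and is known before the round. The increment of $z$ in block $b$ is
$$-h_br_bP\hat G_{(b)}+O(h^2)+O(h\delta_t),$$
and its first term has expectation $-\sqrt{A_1}\,h_bP\nabla_bF$.

Let $Z$ be the change in $F$ minus the linear contribution of the $O(h\delta_t)$ term. Taylor's theorem bounds $\mathbb E_tZ$ by
$$-\sqrt{A_1}\sum_bh_b\langle\nabla_bF,P\nabla_bF\rangle+O(h^2\|\nabla F\|+h^3)$$
plus the expected squared increment. The latter is $O(h^2)$ in general. For FedCM on $\mathcal F$ it is at most $h^2(\|\nabla F\|^2+V)+O(h^3)$. ∎

The proof uses only the independence of the samples, their means, and their variances at $x^t$. They need not be identically distributed.

**Lemma A.3.** *Suppose that $\mu_b(x,P)\le-\mu_0+C_0\|\nabla_bF(\bar x)\|^2$ for some $\mu_0>0$ and all $b$, $x$ and diagonal $I/N\preceq P\preceq NI$. Define*
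$$\Phi_t=\sum_b\log Q_b^t+\lambda F(z^t)+\big[B\log\det P^t+\operatorname{tr}P^t\big],\qquad Y_t=\exp(2\Phi_t/B),$$
*omitting the bracket for FedCM. For suitable $\lambda\in(0,1/4]$ and $h_0$, every calm round satisfies*
$$\mathbb E_tY_{t+1}\le Y_t-c\gamma^2 .$$
*For FedCM with $B=1$, one may take $c=\mu_0$.*

*Proof.* By (5), the determinant term compensates for the change of metric. For small $h_0$, the trace term absorbs all $O(h\delta_t)$ errors. Using $\log(1+s)\le s$, we get
$$\Phi_{t+1}-\Phi_t\le W:=\sum_b\frac{r_b^2}{Q_b^t}h_b^2X_b+\lambda Z,\qquad |W|\le C(\lambda h+h^2).$$
Each ratio $r_b^2/Q_b^t$ lies in $[1/(2N),2N]$. Let $\omega$ be the smallest of them. By (6) and Young's inequality, $\mathbb E_tX_b\le-0.9\mu_0+C\|\nabla_bF\|^2$ for small $h_0$. Therefore
$$\mathbb E_tW\le-0.9\mu_0\omega h^2+\sum_b(Ch_b^2-c\lambda h_b)\|\nabla_bF\|^2+C\lambda h^2 .$$
Choose $\lambda$ small and then $h_0$ small. The sum becomes nonpositive, and $e^s\le1+s+s^2$ for $|s|\le1$ gives
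$$\mathbb E_tY_{t+1}\le Y_t\big(1-1.6\mu_0\omega h^2/B\big).$$
Finally, $Y_t\ge c\min_br_b^4=c\gamma^2/h^2$. For FedCM with $B=1$ we have $\omega h^2Y_t=\gamma^2(1+O(h+\lambda))$, which gives the last claim. ∎

### A.2 Proof of Theorem 3.4 and Corollary 3.5

Where $\nabla_bF(\bar x)=0$, Assumption 3.2 gives $\sum_{j\in b}\sigma_{g,j}^2(x)>0$. By Assumption 3.3 and (2), $\mu_b$ is positive at such points in case (a) and negative in case (b). The variables $\bar x$ and $P$ range over a compact set, and $\mu_b$ is continuous. So for each $N$ there are $\mu_0,C_0>0$ with
$$\pm\mu_b(x,P)\ge\mu_0-C_0\|\nabla_bF(\bar x)\|^2, \tag{8}$$
where the sign is $+$ in case (a) and $-$ in case (b).

#### A.2.1 Below the threshold

Put $H_b^t=(Q_b^t/\gamma)^2$ and $s_t=\gamma^{-2}+t$. In a calm round $H_b^t\asymp h_b^{-2}$, and (5) and (6) give
$$H_b^t+\frac{2Q_b^t}{r_b^2}X_b-\frac{C\delta_t}{h_b}\le H_b^{t+1}\le\big((1+C\delta_t)H_b^t+C\big)\Big(\frac{\det P^t}{\det P^{t+1}}\Big)^2. \tag{9}$$
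By (8) and Young's inequality, there is $\mu_1>0$ such that
$$\mathbb E_t[2Q_b^tX_b/r_b^2]\ge\mu_1-C\|\nabla F\|^2 .$$
Let $\tau$ be the first $t$ at which $H_b^t<H_b^0/2+\mu_1t/2$ for some $b$.

*Rounds before $\tau$ are calm.* We must choose $N$ without reference to $\mu_1$. Suppose that $t<\tau$ and all earlier rounds are calm. Let $r_*\le1$ be the smallest block norm among $x^0,\dots,x^t$, attained by block $b$ at time $s$. Lemma A.1 gives $\|z^s_{(b)}\|\le2r_*$.

For FedLADA, all entries of $\sqrt{v^s}$ and $\sqrt{v^t}$ are at most $(\epsilon_v+2)/r_*$. Since $Q_b^0=\epsilon_v$,
$$\epsilon_v/\sqrt2\le Q_b^s\le4(\epsilon_v+2)r_* .$$
Thus $r_*\ge r_0:=\epsilon_v/(6\epsilon_v+12)$, and $N=\max\{1/\epsilon_v,(\epsilon_v+2)/r_0\}$ works. For FedCM, $1/\sqrt2\le4r_*^2$, so we may take $r_0=2/5$. In both cases round $t$ is calm once $\gamma\le h_0r_0^2$.

*The gradient sum.* The upper bound in (9), together with (4), gives $H_b^t\le Cs_t$ for $t<\tau$. Hence $h_b\asymp s_t^{-1/2}$ for all $b$ and $t<\tau$. Multiply the loss inequality of Lemma A.2 by $\sqrt{s_t}$ and sum by parts, using $|F|\le1$. For $n\le\tau$,
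$$\sum_{t<n}\|\nabla F(\bar x^t)\|^2\le C\sqrt{s_n}+M_n, \tag{10}$$
where $M$ is a mean-zero martingale with bounded increments, stopped at $\tau$.

*The stopping time is rarely finite.* Sum the lower bound in (9) and insert (4) and (10). For $n\le\tau$,
$$H_b^n\ge H_b^0+\mu_1n-C\sqrt{s_n}-M_{b,n},$$
where $M_b$ is another such martingale. We have $H_b^0/2+\mu_1n/2\ge c_1s_n$, and $C\sqrt{s_n}\le c_1s_n/2$ for small $\gamma$. So $\tau=n$ forces $M_{b,n}\ge c_1s_n/2$ for some $b$. Azuma's inequality yields
$$\mathbb P(\tau<\infty)\le B\sum_{n\ge1}e^{-cs_n^2/n}\le B\sum_{n\ge1}e^{-cs_n}\le Ce^{-c/\gamma^2}.$$
Take $\mathcal E=\{\tau=\infty\}$. The pathwise claims follow from $h_b\asymp s_t^{-1/2}$ and Lemma A.1. The gradient bound follows by taking expectations in (10) at $n=T\wedge\tau$. ∎

#### A.2.2 Above the threshold

By (8), Lemma A.3 applies for every $N$. Since $Y\ge0$, a stretch of calm rounds starting at time $t$ has conditional expected length at most $Y_t/(c\gamma^2)$. Consequently:

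$(*)$ Almost surely, for every admissible integer $N$, either the run stops or infinitely many rounds are not calm.

*Small effective steps force calmness.* Suppose that $P^t\succeq I/N$ for all $t$ and that $\limsup e_t<c_N$, where $c_N\le h_0$ is small. Put $r_*=\sqrt{\gamma/c_N}$.

Eventually every gradient block has norm at most $1/r_*$, so eventually $\|(g_a^t)_{(b)}\|\le2N/r_*$. All displacements in a round are then $O(\gamma/r_*)=O(c_N)r_b$. The quantity $p_t=r_b\|(g_a^t)_{(b)}\|$ therefore satisfies
$$p_{t+1}\le(1+O(c_N))\big((1-\alpha)p_t+2\alpha N\big).$$
For small $c_N$ it is eventually at most $4N$. All late rounds are then calm, which has probability zero by $(*)$.

Taking $N=1$ proves the first part of (3). For FedLADA, $e_t\to0$ implies that the gradients along the run are bounded. Then $P^t\succeq I/N$ for some integer $N$ and all $t$. Hence $\mathbb P(e_t\to0)=0$.

*The time to reach norm $r$.* Take $N=\max\{1/\epsilon_v,\epsilon_v,2/r\}$ for FedLADA and $N=1$ for FedCM. If $\gamma\le h_0r^2$, Lemma A.1 shows inductively that every round is calm until some block norm falls below $r$. This takes at most $Y_0/(c\gamma^2)$ rounds in expectation.

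*The drift of FedCM.* By compactness, there is $\sigma_0\in(0,1]$ such that $\frac1m\sum_i\|\nabla_bF_i(\bar x)\|^2\ge2\sigma_0^2$ for all $x$ and $b$. Infinitely many rounds have $e_t\ge c/2$. In each of them, at least one of the following holds:

- $D_t\ge1/2$;
- $\|\nabla F\|>\sigma_0$;
- $\|\nabla F\|\le\sigma_0$ and $h_b\ge c/8$ for some $b$.

It suffices to treat the third case, which is determined before the round. For a uniformly chosen sampled client, the vector $g=r_b(g_{i,1})_{(b)}$ has norm at most $1$ and variance at least $\sigma_0^2$. For every fixed vector $q$,
$$\mathbb P_t(\|g-q\|\ge\sigma_0/2)\ge\sigma_0^2/12 .$$
This is immediate if $\|q\|\ge2$. Otherwise it follows from $\mathbb E_t\|g-q\|^2\ge\sigma_0^2$ and $\|g-q\|^2\le9$.

The first local step has relative length $\alpha h_b\|g-q\|/(\eta_gK)$ for a $q$ known before the round. So $D_t$ exceeds a fixed constant with conditional probability at least $\sigma_0^2/12$. The conditional Borel–Cantelli lemma completes the proof of (3). ∎

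*Proof of Corollary 3.5.* For $S\ge2$ we have $\rho<1/2\le(K-1)/K$, so $\alpha^*(0)<1$. When $\alpha=1$, we have $z^t=x^t$ and $g_a^t$ plays no role. Calmness then reduces to $h\le h_0$, and Lemmas A.1–A.3 hold round by round with $\gamma_t$ in place of $\gamma$. The sum of $\gamma_t^2$ over any calm stretch is almost surely finite, so every such stretch ends. This gives $\limsup e_t\ge h_0$, and the drift argument is unchanged. ∎

### A.3 Proof of Theorem 3.6

#### A.3.1 Upper bound

Take $\gamma=1/(10\sqrt{(U+V)T})$. Let $\tau$ be the first time at which some $\|z^t_{(b)}\|^2$ leaves $[1/2,2]$. For large $T$, rounds before $\tau$ are calm and satisfy $\gamma/3\le h_b\le3\gamma$.

In (7), bound the $O(h^2\|\nabla F\|)$ term by $\gamma\|\nabla F\|^2/12+O(\gamma^3)$. Summing gives, for $n\le T\wedge\tau$,
$$\sum_{t<n}\|\nabla F(\bar x^t)\|^2\le\frac8\gamma+36\gamma VT+O(1)+M_n. \tag{11}$$
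Since $|\mu_b|\le U+V$ and $r_b^2h_b^2\le3\gamma^2$, summing (6) gives
$$\big|\|z^n_{(b)}\|^2-1\big|\le0.03+O\Big(\gamma^2\sum_{t<n}\|\nabla F(\bar x^t)\|+\gamma^3T\Big)+\gamma^2|M_{b,n}| . \tag{12}$$
Here $M$ and $M_b$ are stopped mean-zero martingales with bounded increments.

By Azuma's inequality, outside an event of probability $O(Te^{-c\sqrt T})$, all of them stay below $T^{3/4}$ in absolute value up to time $T$. Then (11) and Cauchy–Schwarz make the gradient sum in (12) $o(T)$. The right side of (12) is $0.03+o(1)$, so $\tau>T$.

The exceptional event contributes $o(T^{-1/2})$ to the error, because $\|\nabla F(\bar x)\|\le1$. Taking expectations in (11) at $T\wedge\tau$ gives
$$\sqrt T\,R_T\le83.6\sqrt{U+V}+o(1).$$
All estimates are uniform over $\mathcal F$.

#### A.3.2 The hard instance

Assume $U>V$. The loss will depend on one block only, so we may take $B=1$. Write $\mathbf e_j$ for the coordinate vectors. Choose numbers $\zeta_1,\dots,\zeta_m$ with mean $0$, mean square $1$ and $|\zeta_i|\le\sqrt2$. Define
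$$f_i(x;\xi)=-\Big\langle\tfrac14\mathbf e_1+\sigma_g\zeta_i\mathbf e_2+\sigma_ls\,\mathbf e_J,\ \frac{x}{\|x\|}\Big\rangle,\qquad x^0=\mathbf e_2 .$$
The sample $\xi=(s,J)$ consists of a uniform sign $s$ and an independent uniform index $J\in\{3,\dots,d\}$, where $d=(SKT)^2+2$.

The first vector in the inner product has norm at most $1/2$. On the unit sphere, the loss and its gradient are therefore bounded by $1/2$, and its Hessian by $\sqrt2/2$. The two variance bounds also hold, so the problem belongs to $\mathcal F$. Moreover,
$$\|\nabla F(\bar x)\|^2=(1-\bar x_1^2)/16 .$$

With probability at least $1/2$, the $SKT$ sampled indices are distinct. Condition on any such sequence. Each gradient call then has a private coordinate, and only the signs and cohorts remain random. We analyze this conditioned process, whose law is the same for all such sequences up to a relabeling of coordinates.

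The private coordinate of a call is zero in its query point and in the current $x^t$. Each sample is unbiased and has variance $\sigma_l^2$ at $\bar x^t$. Lemmas A.2 and A.3 therefore apply, with
$$\mu=V-U+(U-\rho\sigma_g^2)\bar x_2^2\le-(U-V)+16U\|\nabla F\|^2 . \tag{13}$$

Set $y=x/\sqrt\gamma$. By scale invariance, $y$ follows the same algorithm with $\gamma=1$, started at $\|y^0\|=\gamma^{-1/2}\ge1$. The next lemma shows that this process cannot pass close to the origin and be thrown back to a very large norm.

**Lemma A.4.** *In the conditioned process, every query point satisfies $\|y\|\ge c$, with $c>0$ independent of $\gamma\le1$ and $T$.*

*Proof.* Let call $n$ be made at $y_n$, and call $q_n=1/\|y_n\|$ its *size*. Its gradient has norm at most $q_n$, and its private entry is exactly $\pm\sigma_lq_n$.

Say that a point or call *follows* $n$ if it belongs to a later round, or is computed later by the same client in the same round. Unrolling FedCM, every iterate equals $y^0$ minus a weighted sum of the gradients of the calls that it follows. The weights lie in a fixed interval $[a_-,a_+]\subset(0,\infty)$. They equal $\alpha/(\eta_gK)$ within a round, and lie between $\alpha/(SK)$ and $(1+1/\eta_g)/(SK)$ across rounds.

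Only call $n$ and the calls that follow it can affect its private coordinate. Hence every point $y$ that follows $n$ satisfies
$$\|y\|\ge a_-\sigma_lq_n-a_+\sum_{n'}q_{n'}, \tag{14}$$
where the sum runs over the calls $n'$ that follow $n$ and are followed by $y$.

*Sizes within one round.* Suppose that call $n'$ immediately follows call $n$. For the first call of a round, take $n$ to be a client's last call in the preceding round. The sum in (14) is then empty, so $y_{n'}\ne0$ and $q_{n'}\le\|y_n\|/(a_-\sigma_l)$. Thus
$$q_{n'}\le\max\Big\{1,\ \frac{1+\|y_n-y_{n'}\|}{a_-\sigma_l}\Big\}.$$
Let $\Theta_t$ be the maximum of $1$, $\|g_a^{t-1}\|$, $\|g_a^t\|$ and the sizes in round $t-1$, with $\Theta_0=1$. The distance above is $O(\Theta_t)$ for a first call and $O(q_n+\Theta_t)$ for a later call. The first calls of round $0$ have size at most $1$. Iterating $K$ times shows that all sizes in round $t$ are at most $C_1\Theta_t$, for some $C_1\ge1$.

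*Large sizes are isolated.* Call a round *loud* if it contains a size greater than a large constant $\bar q$. Put
$$L=\Big\lfloor\frac{a_-\sigma_l\bar q}{2a_+SK}\Big\rfloor .$$
Take $\bar q$ large enough that $L\ge2$, that $a_-\sigma_l\bar q-a_+SK(L+1)\ge1$, and that $(1-\alpha)^{L-1}C_1\bar q+1\le\bar q$.

If $q_n>\bar q$, induction with (14) shows that every call following $n$, in its own round and the next $L$ rounds, has size at most $1$.

*Induction over loud rounds.* At the first loud round we have $\Theta_t\le\bar q$. Suppose this holds at a loud round $t$. Then $\|g_a^{t+1}\|\le C_1\bar q$, and the rounds after it give
$$\|g_a^{t+L}\|\le(1-\alpha)^{L-1}C_1\bar q+1\le\bar q .$$
This bound persists until the next loud round, which occurs no earlier than $t+L+1$. So $\Theta\le\bar q$ there as well. Every size is therefore at most $C_1\bar q$. ∎

#### A.3.3 Lower bound

*Large learning rates.* Let $4/((U-V)T)\le\gamma^2\le1$. By Lemma A.4, all displacements of $y$ within a round are bounded by a constant $C_2$.

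If $r=\|y^t\|$, every query in the preceding $\lfloor r/(4C_2)\rfloor$ rounds has norm at least $r/2$. For large $r$ this gives
$$\|g_a^t\|\le2/r+C(1-\alpha)^{\lfloor r/(4C_2)\rfloor}\le4/r .$$
There is thus a constant $R$ such that every round with $\|y^t\|\ge R$ is calm.

In those rounds, (13) and Lemma A.3 give $\mathbb E_tY_{t+1}\le Y_t-(U-V)$. In all other rounds $Y_{t+1}\le C_3$. Since $Y_0\le2\gamma^{-2}\le(U-V)T/2$ and $Y_T\ge0$,
$$\sum_{t<T}\mathbb P(\|y^t\|<R)\ge\frac{(U-V)T}{2(C_3+U-V)} .$$

Suppose that $\|y^t\|<R$ and $t\ge1$. A client's last query in round $t-1$ had norm at most $R+2C_2$. Its private coordinate in $y^t$ therefore has magnitude at least $a_-\sigma_l/(R+2C_2)$, and
$$\|\nabla F(\bar x^t)\|\ge\frac{a_-\sigma_l}{4R(R+2C_2)} .$$
At $t=0$ the gradient norm is $1/4$. Removing the conditioning costs a factor of at most $2$. Hence $R_T(\gamma)\ge c_0$, which is the last claim of the theorem.

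*Small learning rates.* Let $\gamma^2<4/((U-V)T)$, and return to the original variables. Gradients have norm at most $1$ wherever $\|x\|\ge1/2$. For large $T$, induction gives $\|x^t-\mathbf e_2\|\le\gamma t\le1/8$ for all $t\le1/(8\gamma)$, since the local iterates lie within a further $\gamma/\eta_g$.

In these rounds $|\bar x_1^t|\le1/7$, so $\|\nabla F(\bar x^t)\|^2\ge1/17$. For large $T$,
$$R_T(\gamma)\ge\frac1{17}\min\Big\{1,\frac1{8\gamma T}\Big\}\ge\frac1{272}\sqrt{\frac{U-V}T}.$$
The two cases cover every $\gamma\in(0,1]$, which proves the lower bound. ∎
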